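# Tight Smoothed Bounds for Rank-Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-regret minimization (RRM) problem asks for $r$ tuples of a dataset such that every linear utility function ranks one of them near the top. Xiao and Li showed that the optimum can be $\Omega(n/r)$, yet found much smaller values in experiments. We determine how far noise lowers the worst case, in every fixed dimension $d$.

Let an adversary choose $n$ tuples in $[0,1]^d$, and add Gaussian noise of standard deviation $\sigma$. The optimal rank-regret falls to $\exp(O(\Lambda r^{-2/(d-1)}))$, where $\Lambda=\ln n+\sqrt{\ln n}/\sigma$. For fixed $\sigma$ this is $n^{O(r^{-2/(d-1)})}$. An $O(rn)$ time algorithm attains the bound, up to a factor $O(\log\Lambda)$, for all utility functions at once. If the tuples are only assumed to be independent with densities at most $\phi$, the optimum is $O(1+\phi n r^{-(d+1)/(d-1)})$. Both bounds have matching lower-bounds unless the noise is very weak. The proofs also give tight smoothed bounds for convex hulls in both models, and for $j$-facets under Gaussian noise. Finally, we find the exact growth exponent for correlated Gaussian attributes and any restricted space of utility functions.

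**Index Terms:** Top-$k$ query; Rank-regret; Smoothed analysis; $k$-set; Convex hull

## I. Introduction

A database often has to show the same short list to many users. Suppose Bob opens a hotel site with a million offers, each described by a rating, a room size and a discount. The front page holds ten offers, and the site does not know how Bob weighs the attributes. How high in Bob's own ranking can it promise the best of the ten to be?

A top-$k$ query needs Bob's weights, and a skyline query has no control over its output size. The regret minimization set (RMS) query [2] fixes the size and minimizes the loss in score. Asudeh et al. [3] measured the loss by rank instead. Xiao and Li [1] studied the fixed-size version, RRM, and its variant RRRM for a restricted space of utility functions.

The theory of these problems leaves three gaps. First, the lower-bound $\Omega(n/r)$ of [1] says that ten tuples may miss a constant fraction of the best tuples of some user. It is tight up to a logarithmic factor, because a set of small rank-regret is an $\varepsilon$-net for halfspaces [4], [5], [6]. Xiao and Li regard the bound as an artifact of adversarial data. For ten out of a million anti-correlated tuples, they measured a rank-regret of only 160. Second, the algorithm MDRRR [3] enumerates $k$-sets, whose number can exceed $n^{d-1}$ [7]. It is unclear whether such inputs survive noise. Third, both correlation and a restricted function space are reported in [1] to lower the rank-regret, but neither effect is quantified by a theorem.

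We address these gaps by smoothed analysis [8], in which an adversary chooses the data and a random perturbation is then applied. Besides Gaussian noise, we use a bounded-density model in the style of Beier and Vöcking [9].

Earlier work concerns convex hulls, which correspond to rank-regret 1, and $k$-sets. For identically distributed points, hull sizes are classical [10], [11], and Brunel [12] bounded the number of vertices for bounded densities. Expected numbers of $k$-sets were studied in [13], [14]. For adversarial points with Gaussian noise, Damerow and Sohler [15] obtained $O(\sigma^{-d}\log^{3d/2-1}n)$ hull vertices. Huiberts, Lee and Zhang [17] obtained the tight bound in the plane. For noise uniform in a ball of fixed radius, Devillers et al. [16] bounded the number of faces by $O(n^{2-4/(d+1)})$. We know of no earlier smoothed bound for rank-regret, and of no tight smoothed bound for hulls when $d\ge3$.

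The contributions are as follows.

- **Gaussian noise.** In expectation, $O((\Lambda/\ln 2k)^{(d-1)/2})$ tuples suffice for rank-regret $k$, for every $k$ and $\sigma$ (Theorem 6). This is tight whenever $k\Lambda^{(d-1)/2}\le n^{1-\delta}$ for a fixed $\delta>0$ (Theorem 3).
- **Bounded density.** In expectation, $O((\phi n/k)^{(d-1)/(d+1)})$ tuples suffice (Theorem 8). This is tight whenever it is below $n/k$ and $\phi$ exceeds a constant (Theorem 4).
- **Hulls and $k$-sets.** Under Gaussian noise the expected number of $k$-sets is $O(k^{d-1}\Lambda^{(d-1)/2})$, and that of hull faces is $O(\Lambda^{(d-1)/2})$ (Theorem 1). For ball noise, we lower the exponent of [16] to the optimal $1-2/(d+1)$ (Theorem 2).
- **Algorithms.** A known score-based construction nearly attains the Gaussian bound in $O(rn)$ time, without knowing $\sigma$ (Theorem 5). For $d=3$ and $\sigma\ge1/\sqrt{\ln n}$, an exact algorithm runs in polynomial time with constant probability (Theorem 7).
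- **Correlation and RRRM.** For fixed Gaussian noise of any covariance, the optimum is $n^{\sin^2\theta+o(1)}$, where $\theta$ is a covering radius of the utility space (Theorem 9).

## II. Problem Definition

Let $D=\{t_1,\dots,t_n\}\subset\mathbb R^d$, where $d\ge2$ is fixed and $n\ge d+1$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Running times count arithmetic operations.

Write $w(u,t)=\langle u,t\rangle$ and $w(u,S)=\max_{t\in S}w(u,t)$. Let $\mathbb L$ be the set of nonzero non-negative vectors, and let $\mathbb S$ be the whole unit sphere.

**Definition 1 (Rank-Regret).** For a nonempty $S\subseteq D$ and a set $\mathbb U$ of nonzero vectors,
$$\nabla_u(S)=1+|\{t\in D: w(u,t)>w(u,S)\}|,\qquad \nabla_{\mathbb U}(S)=\max_{u\in\mathbb U}\nabla_u(S).$$

Let $k_r$ be the minimum of $\nabla_{\mathbb L}(S)$ over $|S|\le r$. This is the optimum of RRM. Let $r_k$ be the minimum size of a set with $\nabla_{\mathbb L}(S)\le k$. Then $k_r\le k$ iff $r_k\le r$. RRRM replaces $\mathbb L$ by a given $\mathbb U$. Our upper-bounds are proved for $\nabla_{\mathbb S}$, so they hold for every $\mathbb U$.

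**Definition 2 (Gaussian Model).** The adversary fixes centers $c_1,\dots,c_n\in[0,1]^d$. Then $t_i=c_i+\sigma g_i$, where the $g_i$ are independent standard Gaussian vectors and $\sigma>0$ may depend on $n$. Put
$$\Lambda=\ln n+\sqrt{\ln n}/\sigma .$$

Normalizing each attribute back to $[0,1]$ changes neither $k_r$ nor $r_k$.

**Definition 3 (Bounded-Density Model).** The adversary fixes $n$ densities on $[0,1]^d$, each at most $\phi$. One tuple is drawn from each, independently.

In both models, almost surely no $d+1$ tuples lie on a hyperplane. We assume this throughout.

**Definition 4 ($j$-Facet).** A $j$-facet is an oriented hyperplane through $d$ tuples with exactly $j$ tuples strictly above it. Their number is denoted by $e_j$. A $k$-set is a set of $k$ tuples cut off by an open halfspace.

The convex hull has $e_0$ facets and at most $2^de_0$ faces in total.

We use two standard facts. Let $\gamma$ and $Q$ be the density and upper tail of the standard normal law. The function $\gamma/Q=-(\ln Q)'$ is increasing, and
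$$x\le \gamma(x)/Q(x)\le x+1\qquad(x\ge0).\tag{1}$$
Next, let $H(u,h)=\{x:\langle u,x\rangle=h\}$. For $\mathbf x=(x_1,\dots,x_d)$, let $\Delta(\mathbf x)$ be the $(d-1)$-volume of the simplex spanned by $\mathbf x$, and let $u_\pm$ be its two unit normals. The Blaschke–Petkantschin formula [24] states that, for measurable $F\ge0$,
$$\int_{(\mathbb R^d)^d}\sum_\pm F(\mathbf x,u_\pm)\,d\mathbf x=(d-1)!\int_{\mathbb S}\int_{\mathbb R}\int_{H(u,h)^d}F(\mathbf x,u)\Delta(\mathbf x)\,d\mathbf x\,dh\,du.\tag{2}$$

In the Gaussian model, set
$$\rho=2\sqrt{(2d+1)\ln n},\qquad L=3\rho/\sigma,\qquad R=\sqrt d+2\sigma\rho .$$
Then $RL=\Theta(\Lambda)$. Let $G$ be the event that $\|g_i\|\le\rho$ for all $i$. Since $\mathbb E\,e^{\|g_i\|^2/4}=2^{d/2}$, Markov's inequality and a union bound give $\Pr[G]\ge1-n^{-d}$.

## III. Theoretical Property

We first count $j$-facets in the two models, and then prove the lower-bounds. The following lemma passes from a utility function to a facet while keeping control of heights.

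**Lemma 1.** Let $\ell$ be an affine function with unit gradient, and let $T=\{t\in D:\ell(t)>0\}$. There is a $j$-facet whose signed distance function $\ell'$ satisfies $\ell'\le0$ on $D\setminus T$ and $0\le\ell'\le(d+1)\ell$ on $T$. In particular, $|T|-d\le j\le|T|$.

*Proof.* The affine functions that are non-negative on $T$ and non-positive on $D\setminus T$ form a polyhedral cone in $\mathbb R^{d+1}$. It is pointed, because $D$ affinely spans $\mathbb R^d$. Each extreme ray vanishes on $d$ tuples, so it is generated by the signed distance function of some $j$-facet.

By Carathéodory's theorem, $\ell=\sum a_i\ell_i$ with at most $d+1$ such functions and all $a_i\ge0$. Comparing gradients gives $\sum a_i\ge1$, so some $a_i\ge1/(d+1)$. All terms are non-negative on $T$. Hence $\ell'=\ell_i$ has the required properties. ∎

It follows that there are at most $2^d\sum_{j=k-d}^{k}e_j$ $k$-sets, where $e_j=0$ for $j<0$.

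### A. Facets under Gaussian Noise

The next lemma is the packing argument behind the approximation theorems of Dudley and of Bronshteyn and Ivanov [19].

**Lemma 2.** Let $x_1,\dots,x_M$ have norm at most $R$. Suppose that unit vectors $u_i$ satisfy $\langle u_i,x_i-x_l\rangle\ge\varepsilon$ for all $l\ne i$. Then $M\le C(1+R/\varepsilon)^{(d-1)/2}$.

*Proof.* Choose $\lambda_i\ge R$ so that $y_i=x_i+\lambda_iu_i$ has norm $2R$. From $\|a+b\|^2\ge4\langle a,b\rangle$ we get
$$\|y_i-y_l\|^2\ge4\langle x_i-x_l,\lambda_iu_i-\lambda_lu_l\rangle\ge8R\varepsilon .$$
A sphere of radius $2R$ holds at most $C(1+R/\varepsilon)^{(d-1)/2}$ points with this separation. ∎

**Theorem 1.** In the Gaussian model, for every $j\ge0$,
$$\mathbb E\,e_j\le C(j+1)^{d-1}\Lambda^{(d-1)/2}.$$

The idea is to push a facet away from the other tuples at a constant cost in probability, and to count the separated facets by Lemma 2. Separation of hull facets is also used in [17]. The weighted averages below are a variant of the $k$-set polytope of [18].

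*Proof.* Put $m=d+2j$ and $s=1/(Lm)$. A *labeling* is a vector $a\in\{0,1,2\}^n$ with $d$ ones and $j$ twos. Fix a labeling and a sign. The tuples labeled 1, taken in index order, and the sign determine an oriented hyperplane. Its unit normal $u$ depends only on the differences between these tuples.

Let $A$ be the event that the tuples labeled 2 are above this hyperplane and those labeled 0 are below it. Let $A'$ be the event that, in addition, all these tuples are at distance at least $s$ from it, and all $n$ tuples have norm at most $R$.

Consider the map $t_i\mapsto t_i+a_isu$, applied to all $i$ together. It preserves the differences between the tuples labeled 1. Once those differences are fixed, it is a translation in the remaining coordinates. So it is injective and preserves Lebesgue measure. As $a_is\le1/L\le\sigma\rho$, it sends $A\cap G$ into $A'$. On $G$ it multiplies the joint density by at least
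$$\prod_i\exp\Big(-\frac{a_is\rho}{\sigma}-\frac{a_i^2s^2}{2\sigma^2}\Big)\ge e^{-Lsm}=e^{-1}.$$
Therefore $\Pr[A\cap G]\le e\Pr[A']$.

Now fix a dataset, and count the labelings for which $A'$ holds. Put $x_a=\frac1m\sum_ia_it_i$. Suppose $A'$ holds for $a$, with normal $u_a$ and signed distance function $\ell_a$. For any labeling $b\neq a$ we have $\sum_i(a_i-b_i)=0$, so
$$\langle u_a,x_a-x_b\rangle=\frac1m\sum_i(a_i-b_i)\ell_a(t_i).$$
Every summand is non-negative. Some index has $a_i\ne1$ and $b_i\ne a_i$, and its summand is at least $s$. Lemma 2 with $\varepsilon=s/m=1/(Lm^2)$ bounds the number of such labelings by $C(1+RLm^2)^{(d-1)/2}$.

Summing over labelings and both signs bounds $\mathbb E[e_j\mathbf 1_G]$ as claimed. Since $e_j\le n^d$, the complement of $G$ contributes at most 1. ∎

### B. Facets under Bounded Density

A bounded density may drop abruptly to zero, so facets cannot be pushed. Instead we control large facets by surface area and small facets by the density bound.

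**Theorem 2.** In the bounded-density model, for every integer $k\ge1$,
$$\mathbb E\sum_{j<k}e_j\le Ck^d(\phi n/k)^{\frac{d-1}{d+1}}.$$

*Proof.* Let $\mu$ be the sum of the $n$ densities, so $\mu\le N:=\phi n$. For an oriented hyperplane, let $m$ be the integral of $\mu$ over the side above it. For $M>0$ define
$$V_p(M)=\int\sum_\pm\mathbf 1[m\le M]\,\Delta(\mathbf x)^p\prod_{i=1}^d\mu(x_i)\,d\mathbf x\qquad(p=0,1),$$
where $m$ refers to the hyperplane through $\mathbf x$ with normal $u_\pm$.

First, take a Poisson process of intensity $\mu/M$. By the Mecke formula [24], the expected surface area of its hull is
$$\frac1{d!\,M^d}\int\sum_\pm e^{-m/M}\Delta(\mathbf x)\prod_i\mu(x_i)\,d\mathbf x .$$
The hull lies in the unit cube, so this is at most $2d$. Hence $V_1(M)\le CM^d$.

Second, fix $H=H(u,h)$ with $f:=\int_H\mu>0$. Let $\bar\Delta$ be the root mean square of $\Delta$ for $d$ independent points of density $\mu/f$ on $H$. Expanding the determinant gives $\bar\Delta^2=\frac{d}{(d-1)!}\det\Gamma$, where $\Gamma$ is the covariance of this density within $H$. By Markov's inequality, half of its mass lies in an ellipsoid of volume $C\sqrt{\det\Gamma}$. The density is at most $N/f$, so $f\le CN\bar\Delta$.

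For any $A>0$, treating the cases $\bar\Delta\ge A$ and $\bar\Delta<A$ separately gives
$$f^d\bar\Delta\le f^d\bar\Delta^2/A+CfN^{d-1}A^d .$$
Integrate over the pairs $(u,h)$ with $m\le M$. For each $u$, the integral of $f$ over these $h$ is at most $M$. The mean of $\Delta$ is at most $\bar\Delta$, so (2) yields
$$V_0(M)\le V_1(M)/A+CMN^{d-1}A^d .$$
Taking $A=(M/N)^{(d-1)/(d+1)}$ gives $V_0(M)\le CM^d(N/M)^{(d-1)/(d+1)}$.

Finally, condition on $d$ tuples and an orientation. The number $X$ of tuples above their hyperplane is a sum of independent indicators with mean at least $m-d$. Thus
$$\Pr[X<k]\le e\,\mathbb E\,e^{-X/k}\le Ce^{-m/(2k)}.$$
Summing over all choices of the $d$ tuples gives
$$\mathbb E\sum_{j<k}e_j\le C\sum_{i\ge1}e^{-(i-1)/2}V_0(ik),$$
and the theorem follows. ∎

Noise uniform in a ball of fixed radius has $\phi=O(1)$ after rescaling. Its expected number of hull faces is therefore $O(n^{1-2/(d+1)})$. This order is attained when all centers coincide [10].

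### C. Lower-Bound

In Theorem 3 and Lemma 3, constants may also depend on $\delta$, and $n$ is large in terms of $d$ and $\delta$.

**Theorem 3.** Fix $\delta\in(0,1)$ and suppose $k\Lambda^{(d-1)/2}\le n^{1-\delta}$. Draw the centers independently and uniformly from the sphere inscribed in $[0,1]^d$. In the Gaussian model,

1. $r_k\ge c(\Lambda/\ln2k)^{(d-1)/2}$ with probability at least $0.9$;
2. $\mathbb E\,e_j\ge c(j+1)^{d-1}\Lambda^{(d-1)/2}$ for $0\le j<k$.

By averaging, each of these bounds also holds for some fixed centers.

Shift the center of the cube to the origin. The tuples are then independent copies of $t=\omega/2+\sigma g$, with $\omega$ uniform on $\mathbb S$. Fix a unit vector $u$. Let $\Psi$ and $f$ be the upper tail and the density of $\langle u,t\rangle$. They do not depend on $u$. Let $Y$ be the component of $t$ orthogonal to $u$.

**Lemma 3.** Under the assumptions of Theorem 3, suppose $1\le n\Psi(h)\le100dk$. Then $h>0$, and there is a $b>0$ such that

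- (a) $b\le Ch/\sqrt\Lambda$ and $bf(h)\ge c\sqrt\Lambda\,\Psi(h)$;
- (b) $\Pr[\|Y\|>xb\mid\langle u,t\rangle\ge h]\le Ce^{-cx^2}$ for all $x\ge0$;
- (c) $\mathbb E[\|Y\|\mid\langle u,t\rangle=h]\ge cb$.

*Proof.* Write $h=1/2+\sigma z$. The angle $\psi\in[0,\pi]$ between $\omega$ and $u$ has density proportional to $\sin^{d-2}\psi$. Put $y=(1-\cos\psi)/(2\sigma)$, so that $\psi^2/(\pi^2\sigma)\le y\le\psi^2/(4\sigma)$. Then
$$\Psi(h)=\mathbb E\,Q(z+y),\qquad f(h)=\sigma^{-1}\mathbb E\,\gamma(z+y).$$
For any $z\ge1$, put $\psi_0=\min\{1,\sqrt{\sigma/z}\}$. When $\psi\le\psi_0$ we have $y\le1/(4z)$, so $\gamma(z+y)\ge c\gamma(z)$ and, by (1), $Q(z+y)\ge cQ(z)$. For every $\psi$ we have $\gamma(z+y)\le\gamma(z)$ and $Q(z+y)\le e^{-zy}Q(z)$. Together with (1), this gives
$$c\psi_0^{d-1}Q(z)\le\Psi(h)\le Q(z),\qquad f(h)\ge(z/\sigma)\Psi(h).\tag{3}$$

At $z=\sqrt{\delta\ln n}$ we have $\psi_0^2\ge1/\Lambda$, and (3) gives $n\Psi\ge ckn^{\delta/2}/\sqrt{\ln n}>100dk$. So the given $h$ has $z\ge\sqrt{\delta\ln n}$. Also $Q(z)\ge1/n$ forces $z\le\sqrt{2\ln n}$. Hence $z^2+z/\sigma=\Theta(\Lambda)$.

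Set $b=\sigma+\psi_0$. Then $b=\Theta(\sigma\sqrt\Lambda/z)$ and $h=\Theta(\sigma\Lambda/z)$. With (3), this proves (a).

Write $Y=\omega_\perp/2+\sigma g_\perp$, where $g_\perp$ is independent of $(\omega,\langle u,t\rangle)$. Given $\langle u,t\rangle\ge h$, the density of $\psi$ is at most
$$C\psi_0^{1-d}\psi^{d-2}e^{-z\psi^2/(\pi^2\sigma)}.$$
So $\psi>x\psi_0$ has conditional probability at most $Ce^{-cx^2}$. When $\psi_0=1$, this follows simply from $\psi\le\pi$. As $\|Y\|\le\psi+\sigma\|g_\perp\|$, we get (b).

Given $\langle u,t\rangle=h$, the density of $\psi$ is at most $C\psi_0^{1-d}\sin^{d-2}\psi$. So $\|\omega_\perp\|=\sin\psi\ge c\psi_0$ with probability at least $1/2$. The two summands of $Y$ are independent and symmetric. By Jensen's inequality, the mean norm of $Y$ is at least that of either summand. This proves (c). ∎

*Proof of Theorem 3.* For the first part, choose $h$ with $n\Psi(h)=100k$. By Chebyshev's inequality, at least $k$ tuples have utility at least $h$, except with probability $0.02$. Take $x=C\sqrt{\ln2k}$ with $C$ large. By (b), all tuples of utility at least $h$ have $\|Y\|\le xb$, except with probability $0.01$.

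Call $u$ *local* if both events hold. In that case, by (a), every tuple of utility at least $h$ makes an angle at most $\alpha=C\sqrt{\ln(2k)/\Lambda}$ with $u$.

Fix $M\ge c\alpha^{1-d}$ unit vectors in $\mathbb L$ with pairwise angles greater than $2\alpha$. By Markov's inequality, at least half are local with probability at least $0.94$. A set of rank-regret at most $k$ contains a tuple of utility at least $h$ for each local vector. These tuples are distinct, so $r_k\ge M/2$.

For the second part, let $Y_1,\dots,Y_d$ be independent copies of $Y$ given $\langle u,t\rangle=h$, with $h$ as in Lemma 3. The determinant $\det(Y_1-Y_d,\dots,Y_{d-1}-Y_d)$ is affine in $Y_d$, which has mean zero. Jensen's inequality, spherical symmetry and (c) give
$$\mathbb E\,\Delta\ge c\,\mathbb E|\det(Y_1,\dots,Y_{d-1})|\ge cb^{d-1}.$$
Apply (2), substitute $p=\Psi(h)$, and use (a). We obtain
$$\mathbb E\,e_j\ge cn^d\Lambda^{\frac{d-1}2}\int_{1/n}^{4(j+d)/n}p^{d-1}\binom{n-d}{j}p^j(1-p)^{n-d-j}\,dp .$$
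Over all of $[0,1]$, the integral equals $\frac{(j+d-1)!\,(n-d)!}{j!\,n!}\ge(j+1)^{d-1}n^{-d}$.

After normalization, the integrand is the density of the $(j+d)$-th smallest of $n$ uniform variables. By Markov's inequality, this variable exceeds $4(j+d)/n$ with probability at most $1/4$. It is below $1/n$ with probability at most $1/(j+d)\le1/2$. So the displayed range holds at least a quarter of the integral. ∎

**Theorem 4.** Let $\phi\ge C$ and $1\le k\le n$. There are densities bounded by $\phi$ for which, with probability at least $0.9$,
$$r_k\ge c\min\{n/k,\ (\phi n/k)^{\frac{d-1}{d+1}}\}.$$

*Proof.* Let $M$ be the integer part of a small constant times this minimum. If $M=0$, the claim follows from $r_k\ge1$. Otherwise, the ball inscribed in the cube has $M$ disjoint congruent caps with normals in $\mathbb L$, each of volume $v\ge cM^{-(d+1)/(d-1)}$, that avoid the concentric ball of radius $1/4$.

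Put every tuple in each cap with probability $p=\min\{\phi v,1/M\}$, and otherwise in the small ball, uniformly in all cases. The density is at most $\phi$, and the choice of $M$ gives $np\ge100k$. So each cap receives at least $k$ tuples, except with probability $0.02$. With probability at least $0.9$, half of the caps do. A set of rank-regret at most $k$ must meet each of those caps. ∎

## IV. Algorithm under Gaussian Noise

In general, a small loss in score may hide a large loss in rank [1]. We show that Gaussian noise limits this effect for all utility functions at once.

### A. Algorithm Preparation

A set $S$ has *score loss at most $\eta$* if $w(u,S)\ge w(u,D)-\eta$ for every $u\in\mathbb S$. A $j$-facet is *$\tau$-thin* if all tuples above it are within distance $\tau$ of it.

**Lemma 4.** Let $k>d$. If $S$ has score loss at most $\tau/(d+1)$ and $\nabla_{\mathbb S}(S)>k$, then some $\tau$-thin $j$-facet with $j\ge k-d$ has no tuple of $S$ above it.

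*Proof.* Take $u\in\mathbb S$ with $\nabla_u(S)>k$, and put $\ell(x)=\langle u,x\rangle-w(u,S)$. The set $T$ of tuples with $\ell>0$ has at least $k$ elements and misses $S$. Also $\ell\le\tau/(d+1)$ on $T$. Apply Lemma 1. ∎

**Lemma 5.** Let $k>d$, $0<\tau\le\sigma\rho$ and $q=e^{-L\tau}$. Let $Z$ be the total number of $\tau$-thin $j$-facets with $j\ge k-d$. Then
$$\mathbb E[Z\mathbf 1_G]\le C\Lambda^{(d-1)/2}q^{-d}e^{-qk/2}.$$

*Proof.* Condition on $d$ tuples and an orientation, which gives a hyperplane $H(u,h)$. Fix the set $J$ of the $j$ indices that are to lie above it. Put $z_i=(h-\langle u,c_i\rangle)/\sigma$. If $z_i>\rho$ for some $i\in J$, this configuration cannot occur together with $G$.

Otherwise, note that $\gamma/Q\le3\rho$ on $(-\infty,2\rho]$ by (1). So $Q(z_i+\tau/\sigma)\ge qQ(z_i)$ for all $i\in J$. Given that $t_i$ is above the hyperplane, it is within distance $\tau$ of it with probability at most $1-q$. The tuples remain independent when we condition on their sides. Hence
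$$\mathbb E[Z\mathbf 1_G]\le\sum_{j\ge k-d}(1-q)^j\,\mathbb E\,e_j .$$
Now use Theorem 1, the inequality $(1-q)^j\le e^{-q(k-d)/2}e^{-qj/2}$, and $\sum_j(j+1)^{d-1}e^{-qj/2}\le Cq^{-d}$. ∎

### B. Algorithm for RRM

Algorithm 1 is the standard kernel construction [19], [20]. A version of it was used for RMS by Xie et al. [21]. What is new here is its guarantee on rank.

**Algorithm 1.** Input: $D$ and $r\ge d$. Output: a set $S$ of at most $r$ tuples.

1. Compute $R_0=\max_i\|t_i-t_1\|$.
2. On the sphere of radius $2R_0$ about $t_1$, place at most $\lfloor r/d\rfloor$ grid points, so that every point of the sphere is within $\zeta=CR_0r^{-1/(d-1)}$ of one of them.
3. For each grid point, find the nearest point of $\mathrm{conv}(D)$, and write it as a convex combination of at most $d$ tuples.
4. Return all tuples used in step 3.

Each nearest-point computation is an LP-type problem of fixed dimension [25]. So the expected running time is $O(rn)$.

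**Lemma 6.** The output has score loss at most $CR_0r^{-2/(d-1)}$.

*Proof.* Let $x$ be a top tuple for $u\in\mathbb S$. Choose $\lambda\ge R_0$ so that $y^*=x+\lambda u$ lies on the sphere. Let $y$ be a grid point within $\zeta$ of $y^*$, and let $p$ be its nearest point in the hull. Then $\langle y-p,x-p\rangle\le0$, so
$$\lambda\langle u,x-p\rangle=\langle y^*-x,x-p\rangle\le\zeta\|x-p\|-\|x-p\|^2\le\zeta^2/4 .$$
Since $w(u,S)\ge\langle u,p\rangle$, the loss is at most $\zeta^2/(4R_0)$. ∎

### C. Theoretical Results

**Theorem 5.** Let $0<\beta<1$. In the Gaussian model, with probability at least $1-\beta-n^{-d}$, the output of Algorithm 1 satisfies
$$\nabla_{\mathbb S}(S)\le C\ln(2\Lambda/\beta)\,\exp\big(C\Lambda r^{-2/(d-1)}\big).$$

*Proof.* On $G$ we have $R_0\le2R$. So the score loss is at most $\tau/(d+1)$, where $\tau=CRr^{-2/(d-1)}$ is not random. Note that $L\tau\le C\Lambda r^{-2/(d-1)}$. If $\tau>\sigma\rho$, then $e^{L\tau}>n$ and the claim is trivial.

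Otherwise, put $q=e^{-L\tau}$. By Lemmas 4 and 5, for $k>d$,
$$\Pr[G\text{ and }\nabla_{\mathbb S}(S)>k]\le C\Lambda^{(d-1)/2}q^{-d}e^{-qk/2}.$$
This is at most $\beta$ for $k=\lceil Cq^{-2}\ln(2\Lambda/\beta)\rceil$ with $C$ large. ∎

Adding one tuple for each thin facet removes the logarithmic factor.

**Theorem 6.** In the Gaussian model, for all centers, all $\sigma>0$ and all $1\le k\le n$,
$$\mathbb E\,r_k\le C\Big(\frac{\Lambda}{\ln2k}\Big)^{(d-1)/2}.$$

*Proof.* For $k\le d$, take all hull vertices and apply Theorem 1. Now let $k>d$, and put $\tau=\ln k/(2L)$. Then $\tau\le\sigma\rho$ and $q=e^{-L\tau}=k^{-1/2}$.

On $G$, Lemma 6 gives a set of score loss at most $\tau/(d+1)$ and size at most $C(1+R/\tau)^{(d-1)/2}$. As $\Lambda\ge\ln k$, this size is within the claimed bound. For every $\tau$-thin $j$-facet with $j\ge k-d$, add one tuple above it. Lemma 4, applied to the enlarged set, shows that its rank-regret is at most $k$.

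By Lemma 5, the added tuples contribute at most
$$C\Lambda^{(d-1)/2}k^{d/2}e^{-\sqrt k/2}\le C(\Lambda/\ln2k)^{(d-1)/2}$$
to the expectation. The complement of $G$ contributes at most $n\cdot n^{-d}\le1$. ∎

**Corollary 1.** Put $x=\Lambda r^{-2/(d-1)}$. For all centers, $k_r\le e^{Cx}$ with probability at least $0.9$.

Conversely, for each $\delta\in(0,1)$ there is a $c=c(d,\delta)>0$ with the following property. If $n$ is large, $cx\ge1$ and $e^{cx}\Lambda^{(d-1)/2}\le n^{1-\delta}$, then for some centers, $k_r\ge e^{cx}$ with probability at least $0.9$.

*Proof.* Let $k=\lfloor e^{Cx}\rfloor$, and assume $k\le n$, as otherwise there is nothing to prove. Then $\ln2k\ge Cx$. For $C$ large, Theorem 6 gives $\mathbb E\,r_k\le r/10$, and Markov's inequality applies.

For the converse, let $k=\lfloor e^{cx}\rfloor$, so that $\ln2k\le2cx$. For $c$ small, Theorem 3 gives $r_k>r$ with probability at least $0.9$. ∎

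For fixed $\sigma$, the smoothed optimum is therefore $n^{\Theta(r^{-2/(d-1)})}$ for all $r$ up to order $(\ln n)^{(d-1)/2}$, at which point it becomes constant.

### D. Exact Solution

RRM is NP-hard for $d\ge3$ [3]. Under noise, either the solution is small or the set of candidate tuples is small.

**Theorem 7.** Let $d\ge3$. There is an exact algorithm for RRM that, in the Gaussian model and for every $r$, runs in time $n^{C}\exp(C\Lambda^{(d-1)/2})$ with probability at least $0.8$. This is polynomial for $d=3$ and $\sigma\ge1/\sqrt{\ln n}$.

*Proof.* Call a tuple a *$k$-candidate* if its rank is at most $k$ for some $u\in\mathbb L$. A set of rank-regret at most $k$ keeps this property when its other tuples are deleted. For $k=1,2,\dots$, test all sets of at most $r$ $k$-candidates, and stop when one has rank-regret at most $k$. Candidates and rank-regrets can be computed in time $n^C$ from the arrangement of the hyperplanes $\langle u,t_i-t_l\rangle=0$.

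Let $K=\min\{n,\lfloor e^{Cx}\rfloor\}$ as in Corollary 1, and let $m$ be the number of $K$-candidates. Following Clarkson and Shor [22], sample each tuple with probability $1/K$. Each candidate becomes a vertex of the sample's hull with probability at least $1/(eK)$. Given its index set, the sample follows the Gaussian model with at most $n$ tuples. So Theorem 1 gives $\mathbb E\,m\le CK\Lambda^{(d-1)/2}$.

Thus, with probability at least $0.8$, both $k_r\le K$ and $m\le CK\Lambda^{(d-1)/2}$. Each round then tests at most
$$\sum_{i\le r}\binom mi\le K^r(1+1/K)^m\le K^re^{m/K}$$
sets. If $K=1$, we are done. If $K\ge2$, then $r\le C\Lambda^{(d-1)/2}$, so $r\ln K\le C\Lambda r^{(d-3)/(d-1)}\le C\Lambda^{(d-1)/2}$. ∎

## V. Algorithm under Bounded Density

Here we combine Theorem 2 with the two-level sampling method of Clarkson and Varadarajan [23]. We use the $\varepsilon$-net theorem [5] in a weak form: for $0<\varepsilon\le1$, every finite set in $\mathbb R^d$ has a subset of size $C\varepsilon^{-2}$ that meets each halfspace containing at least an $\varepsilon$ fraction of it.

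**Algorithm 2.** Input: $D$ and $k\le n/(4d)$. Output: a set $S$ with $\nabla_{\mathbb S}(S)\le k$.

1. Sample each tuple with probability $1/k$. Repeat until the sample has more than $d$ tuples. Let $P$ be its hull.
2. Put the vertices of $P$ into $S$.
3. For each facet of $P$ with $j\ge k/d$ tuples of $D$ above it, add a $\frac{k}{dj}$-net of these tuples to $S$.

**Theorem 8.** In the bounded-density model, for all $1\le k\le n$,
$$\mathbb E\,r_k\le C(\phi n/k)^{\frac{d-1}{d+1}}.$$

*Proof.* If $k>n/(4d)$, a $(k/n)$-net of $D$ has constant size. Otherwise, run Algorithm 2.

Suppose that for some $u$, at least $k$ tuples have utility greater than $w(u,S)$. Let $v$ be a top vertex of $P$ for $u$. Then $u$ is a non-negative combination of the outer normals of at most $d$ facets through $v$. Each of those tuples $t$ has $\langle u,t-v\rangle>0$, so it is above one of these facets. Hence one facet has at least $k/d$ of them above it. Its net contains a tuple of utility greater than $w(u,S)$, a contradiction.

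A $j$-facet of $D$ becomes a facet of $P$ with probability at most $2k^{-d}e^{-j/k}$. The factor 2 appears because each attempt in step 1 succeeds with probability at least $1/2$. Such a facet accounts for at most $C(1+j/k)^2$ tuples of $S$. Grouping the values of $j$ into blocks of length $k$ gives
$$\mathbb E|S|\le Ck^{-d}\sum_{i\ge1}(1+i)^2e^{-(i-1)}\;\mathbb E\sum_{j<ik}e_j .$$
Theorem 2 completes the proof. ∎

By Markov's inequality, $k_r\le\lceil C\phi n\,r^{-(d+1)/(d-1)}\rceil$ with probability at least $0.9$. By Theorem 4, this is tight when $\phi\ge C$ and $r\ge\phi^{(d-1)/2}$. For fixed $\phi$, the worst case $n/r$ thus improves to $n/r^3$ in 2D and to $n/r^2$ in 3D.

## VI. Correlated Attributes and RRRM

When the noise is fixed, the exponent of $n$ can be found exactly. Fix $r$, a positive definite matrix $\Sigma$, and a nonempty set $\mathbb U$ of nonzero utility vectors. Let $t_i=c_i+\Sigma^{1/2}g_i$, with arbitrary centers in $[0,1]^d$. Put $\hat{\mathbb U}=\{\Sigma^{1/2}u/\|\Sigma^{1/2}u\|:u\in\mathbb U\}$ and
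$$\theta=\min\Big\{\frac\pi2,\ \min_{v_1,\dots,v_r\in\mathbb S}\ \sup_{u\in\hat{\mathbb U}}\ \min_i\angle(u,v_i)\Big\}.$$

**Theorem 9.** With probability tending to 1 as $n\to\infty$,
$$\min_{|S|\le r}\nabla_{\mathbb U}(S)=n^{\sin^2\theta+o(1)}.$$

*Proof.* Multiply the tuples by $\Sigma^{-1/2}/\sqrt{2\ln n}$, and replace $\mathbb U$ by $\hat{\mathbb U}$. Ranks are unchanged, and the centers tend to 0 uniformly. A tuple now lies in a fixed ball about $x$ with probability at least $n^{-\|x\|^2-o(1)}$. For a unit $u$ and a fixed $s\ge0$, it has utility above $s$ with probability $n^{-s^2+o(1)}$.

Fix a small $\xi>0$ and any $s\in[0,1)$. Each of the following holds with probability tending to 1.

1. All tuples have norm at most $1+\xi$, by the Gaussian tail bound.
2. For a fixed $v\in\mathbb S$, some tuple is within $2\xi$ of $v$. To see this, use the ball of radius $\xi$ about $(1-\xi)v$.
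3. For a fixed $u\in\mathbb S$, at least $n^{1-s^2-\xi}$ tuples have utility above $s$, by Chebyshev's inequality.
4. For all $u\in\mathbb S$, at most $n^{1-s^2+\xi}$ tuples have utility above $s+2\xi$. This follows from Markov's inequality on a finite $\xi$-dense subset of $\mathbb S$, together with item 1.

The upper-bound is trivial if $\theta=\pi/2$. Otherwise, take optimal $v_1,\dots,v_r$, and choose a tuple near each by item 2. Then $w(u,S)\ge\cos\theta-2\xi$ for all $u\in\hat{\mathbb U}$. Apply item 4 with $s=\cos\theta-4\xi$.

The lower-bound is trivial if $\theta=0$. Otherwise, fix a finite subset of $\hat{\mathbb U}$ that is $\xi$-dense in angle. For any $r$ tuples, some $u$ in this subset makes an angle at least $\theta-2\xi$ with all of them. By item 1, their utilities are at most $s=(1+\xi)\cos(\theta-2\xi)$, which is below 1 for small $\xi$. Apply item 3 to each vector of the finite subset.

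Letting $\xi\to0$ proves both bounds. ∎

For example, take $d=2$, $\mathbb U=\mathbb L$, and let $\Sigma$ have correlation coefficient $\kappa$. Then $\hat{\mathbb U}$ is an arc of length $\arccos\kappa$, so
$$k_r=n^{\sin^2\left(\frac{\arccos\kappa}{2r}\right)+o(1)}.$$
For $r=5$, the exponent is about $0.002$, $0.024$ and $0.071$ at $\kappa=0.9$, $0$ and $-0.9$. This is the ordering of correlated, independent and anti-correlated data reported in [1]. Restricting the users to half of the arc has the same effect on the exponent as doubling $r$.

## VII. Conclusion

The $\Omega(n/r)$ worst case of RRM breaks down under noise once $r$ is large in terms of the noise level. With bounded densities, the optimal rank-regret decays as $\phi n\,r^{-(d+1)/(d-1)}$. With Gaussian noise, its logarithm decays as $\Lambda r^{-2/(d-1)}$, and an $O(rn)$ time algorithm nearly attains this for all utility functions. The facet counts behind these results also determine the smoothed complexity of convex hulls in every fixed dimension.

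The constants depend on $d$ and have not been optimized, so the theorems give growth rates rather than numerical predictions for small $r$. For noise too weak to meet the tightness conditions of Theorems 3 and 4, the upper-bounds still hold, but we have not determined the exact order.
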